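\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
 \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Ergodic Estimates in Trace Norm\\ for Multilevel Block Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
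\maketitle

\begin{abstract}
We study the matrix $T_\Lambda(F(f))-F(T_\Lambda(f))$, whose trace is the error in the ergodic formula for Toeplitz matrices. Here $\Lambda$ is any finite subset of $\Z^d$ and $f$ is a Hermitian $s\times s$ symbol in the Sobolev space $H^{1/2}$. For the ReLU test functions $F(x)=\max(x-\lambda,0)$, we prove that the trace norm of this matrix, integrated over $\lambda$, is at most $C_d\sqrt s$ times the perimeter of $\Lambda$ times the squared $H^{1/2}$ seminorm of $f$. For a single test function with Lipschitz derivative, the trace norm obeys the same bound with $\log(2s)\|F''\|_\infty$ in place of $\sqrt s$. Up to the constant $C_d$, both bounds are optimal for every $\Lambda$ and every $s$. We also give versions for singular values and for symbols in $H^{\gamma/2}$, $0<\gamma<1$.
\end{abstract}

\section{Introduction}

In what follows, the torus $\T^d=(\R/2\pi\Z)^d$ carries the Lebesgue measure normalized to have mass one. We write $\#\Lambda$ for the cardinality of a set and $|h|=|h_1|+\dots+|h_d|$ for $h\in\Z^d$. If $X$ is a matrix or an operator, then $X^H$ is its adjoint, $|X|=(X^HX)^{1/2}$, and $\|X\|_1$, $\|X\|_2$, $\|X\|$ are its trace, Hilbert--Schmidt and operator norms. The space $C^{1,1}$ consists of the real functions on $\R$ with Lipschitz derivative. The ReLU function with threshold $\lambda$ is $R_\lambda(x)=(x-\lambda)_+=\max(x-\lambda,0)$.

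An integrable symbol $f:\T^d\to\mathbb C^{s\times s}$ and a finite nonempty set $\Lambda\subset\Z^d$ generate the matrix
\[
T_\Lambda(f)=[f_{i-j}]_{i,j\in\Lambda},\qquad f_h=\int_{\T^d}f(\theta)e^{-\mathrm ih\cdot\theta}\,d\theta,
\]
of size $N=s\,\#\Lambda$. For $\Lambda=\{1,\dots,n\}^d$ this is the usual $d$-level block Toeplitz matrix $T_n(f)$. If $f$ has Hermitian values, the eigenvalues satisfy the \emph{ergodic formula}
\begin{equation}\label{eq:ergodic}
\lim_{n\to\infty}\frac1{n^d}\sum_{j=1}^{N}F(\lambda_j(T_n(f)))=\int_{\T^d}\Tr F(f(\theta))\,d\theta,\qquad F\in C_c(\R).
\end{equation}
For general $f$ the same is true of the singular values, with $|f|$ on the right. These are the theorems of Szeg\H o \cite{GS} and Avram--Parter \cite{Avram,Parter}, in the form given by Tilli \cite{Tilli}. We measure the rate of convergence with the following quantities.

\begin{definition}[\textbf{error matrix, seminorm and perimeter}]
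For a Hermitian symbol $f\in L^2$, a continuous function $F$ of at most quadratic growth and $0<\gamma\le1$, let
\[
\Delta_\Lambda(F,f)=T_\Lambda(F(f))-F(T_\Lambda(f)),\qquad
\vertiii f_\gamma^2=\sum_{h\in\Z^d}|h|^\gamma\|f_h\|_2^2,\qquad
\per_\gamma(\Lambda)=\max_{h\ne0}\frac{\#(\Lambda\setminus(\Lambda+h))}{|h|^\gamma}.
\]
\end{definition}

The main case is $\gamma=1$. Then $\vertiii f_1$ is the $H^{1/2}$ seminorm, and $\per_1(\Lambda)$ is comparable to the number of lattice edges leaving $\Lambda$. For a cube of side $n$ one has $\per_\gamma(\Lambda)=n^{d-\gamma}$.

Up to sign and normalization, the error in \eqref{eq:ergodic} is the trace of $\Delta_\Lambda(F,f)$. Its trace norm controls the eigenvectors as well. Indeed, if $v_j$ are orthonormal eigenvectors of $T_\Lambda(f)$, then
\[
\|\Delta_\Lambda(F,f)\|_1=\max_{\|X\|\le1}\Big|\sum_{j=1}^NF(\lambda_j(T_\Lambda(f)))\,v_j^HXv_j-\Tr\big[X\,T_\Lambda(F(f))\big]\Big|
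\]
is the worst error among all weighted versions of the ergodic formula.

For $d=s=1$, bounded symbols with $\vertiii f_1<\infty$ and $C^3$ functions of the squared singular values, Widom \cite{Widom89} found the second term of the ergodic formula. Barbarino \cite{Barbarino} derived from this method an explicit bound valid for every $n$, and pointed to truncated ReLU functions and indicators as test functions that it does not cover. A slower rate for Lipschitz test functions and $C^k$ symbols is given in \cite{Mele}. For the trace alone, an abstract inequality of Laptev and Safarov \cite{LS} applies in all dimensions and gives
\begin{equation}\label{eq:LS}
|\Tr\Delta_\Lambda(F,f)|\le\tfrac12\|F''\|_\infty\per_\gamma(\Lambda)\vertiii f_\gamma^2,\qquad F\in C^{1,1}.
\end{equation}
This is an $L^1$ bound for $\lambda\mapsto\Tr\Delta_\Lambda(R_\lambda,f)$, a spectral shift function of Koplienko type \cite{Koplienko}.

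Less is known about the trace norm. For infinite Toeplitz and Wiener--Hopf operators with a bounded real $H^{1/2}$ symbol, the error operator is trace class when $F$ is smooth enough \cite{Widom82}. Peller \cite{Peller89} weakened this condition to the Besov class $B^2_{\infty,1}$, which still excludes some $C^2$ functions. Trace norm bounds for singular test functions, including ReLU functions, were proved by Sobolev \cite{Sobolev} and by Leschke, Sobolev and Spitzer \cite{LSS}, for smooth symbols and regular domains. For general self-adjoint operators there is no trace norm analogue of \eqref{eq:LS}: Coine, Le Merdy, Potapov, Sukochev and Tomskova \cite{CLPST} showed that the second order Taylor remainder of a $C^2$ function under a Hilbert--Schmidt perturbation need not be trace class.

Our main result is that, for Toeplitz matrices, the matrix-valued function $\lambda\mapsto\Delta_\Lambda(R_\lambda,f)$ satisfies the $L^1$ bound in trace norm, with a loss in the block size that we determine exactly. No regularity of $\Lambda$ is needed, and the symbol may be unbounded.

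\begin{theorem}\label{th:upper}
Let $d\ge1$ and $0<\gamma\le1$. There is $C=C(d,\gamma)$ such that, for every $s\ge1$, every finite nonempty $\Lambda\subset\Z^d$ and every Hermitian $s\times s$ symbol $f$ with $\vertiii f_\gamma<\infty$,
\begin{align}
\int_\R\|\Delta_\Lambda(R_\lambda,f)\|_1\,d\lambda&\le C\sqrt s\,\per_\gamma(\Lambda)\vertiii f_\gamma^2,\label{eq:relu}\\
\|\Delta_\Lambda(F,f)\|_1&\le C\log(2s)\,\|F''\|_\infty\per_\gamma(\Lambda)\vertiii f_\gamma^2\qquad\text{for all }F\in C^{1,1}.\label{eq:smooth}
\end{align}
\end{theorem}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. For all $d,\gamma,s,\Lambda$ as above, there are nonconstant Hermitian $s\times s$ trigonometric polynomials $f,g$ and a smooth $F$ with $\|F''\|_\infty\le1$ such that
\[
\int_\R\|\Delta_\Lambda(R_\lambda,f)\|_1\,d\lambda\ge c\sqrt s\,\per_\gamma(\Lambda)\vertiii f_\gamma^2,\qquad
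\|\Delta_\Lambda(F,g)\|_1\ge c\log(2s)\per_\gamma(\Lambda)\vertiii g_\gamma^2 .
\]
\end{theorem}

For singular values, the setting of \cite{Barbarino,Widom89}, put $\Delta^\sigma_\Lambda(F,f)=T_\Lambda(F(|f|))-F(|T_\Lambda(f)|)$.

\begin{corollary}\label{cor:sv}
Let $f$ be any $s\times s$ symbol with $\vertiii f_\gamma<\infty$. Then $\Delta^\sigma_\Lambda$ satisfies \eqref{eq:relu} with the integral taken over $\lambda>0$, and it satisfies \eqref{eq:smooth} for all $F\in C^{1,1}$ with $F'(0)=0$. Moreover, for $d=s=\gamma=1$ and $\Lambda=\{1,\dots,n\}$,
\begin{equation}\label{eq:indicator}
\int_0^\infty\|\Delta^\sigma_\Lambda(1_{(\lambda,\infty)},f)\|_1\,d\lambda\le C\sqrt n\,\vertiii f_1,
\end{equation}
and the factor $\sqrt n$ is optimal.
\end{corollary}

For the infinite matrix $T(f)=[f_{i-j}]_{i,j\ge1}$ we obtain a spectral shift function with values in the trace class.

\begin{corollary}\label{cor:infinite}
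Let $d=1$ and let $f$ be a bounded Hermitian $s\times s$ symbol with $\vertiii f_1<\infty$. Then the operator $\Xi(\lambda)=T(R_\lambda(f))-R_\lambda(T(f))$ is trace class for almost every $\lambda$, and $\int\|\Xi(\lambda)\|_1d\lambda\le C\sqrt s\,\vertiii f_1^2$. For every $F\in C^{1,1}$,
\[
T(F(f))-F(T(f))=\int_\R F''(\lambda)\,\Xi(\lambda)\,d\lambda,
\]
where the integral converges absolutely in trace norm.
\end{corollary}

To prove Theorem~\ref{th:upper}, we decompose the error according to the distance between an eigenvalue of the matrix and an eigenvalue of the symbol. Hilbert--Schmidt estimates control everything except a triangular sum over pairs of dyadic scales. At each point of the torus only $O(s)$ scales are comparable to the distance from a given eigenvalue of the symbol to another one, and these scales produce the factors $\sqrt s$ and $\log(2s)$. For all other scales we obtain geometric decay from a localization property of the eigenvectors, Lemma~\ref{lem:loc}, which is the central step.

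\section{Known results and preliminary lemmas}

From now on, $C$ denotes constants depending only on $d$ and $\gamma$. Unless stated otherwise, $f$ is a Hermitian trigonometric polynomial. We abbreviate
\[
\Delta(F)=\Delta_\Lambda(F,f),\qquad M=\per_\gamma(\Lambda)\vertiii f_\gamma^2,\qquad \varepsilon=\gamma/d,\qquad q=2+\varepsilon .
\]

\subsection{Matrix and function norms}

We freely use the H\"older inequalities $\|XY\|_1\le\|X\|\|Y\|_1$ and $\|XY\|_1\le\|X\|_2\|Y\|_2$. We also need the classical bound for triangular truncation \cite{KP}.

\begin{lemma}\label{lem:tri}
If $x_1,\dots,x_n$ and $y_1,\dots,y_n$ are two families of pairwise orthogonal vectors, then
\[
\Big\|\sum_{i\ge j}x_iy_j^H\Big\|_1\le(2+\log_2n)\Big(\sum_i\|x_i\|^2\Big)^{1/2}\Big(\sum_j\|y_j\|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Add zero vectors until the number of vectors is a power of two. The triangle $i\ge j$ is the union of the diagonal and of $\lceil\log_2n\rceil$ families of dyadic squares, and the squares of one family share no rows or columns. Each square gives a matrix of rank at most one. Apply the Cauchy--Schwarz inequality to each family and to the diagonal.
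\end{proof}

For $m\ge0$ let $\mathcal Q_m$ be the dyadic partition of $\T^d$ into cubes of measure $|Q|=2^{-md}$. Let $Q^*$ be the union of the cubes of $\mathcal Q_m$ that touch $Q$, including $Q$ itself. Writing $\langle f\rangle_Q$ for the mean of $f$ on $Q$, put
\[
\omega_Q=\Big(\frac1{|Q|}\int_{Q^*}\|f(\theta)-\langle f\rangle_Q\|_2^q\,d\theta\Big)^{1/q}.
\]
The next lemma is a case of the description of Besov spaces by mean oscillation, see \cite{Dorronsoro}. We prove it to show that the constant does not depend on $s$.

\begin{lemma}\label{lem:osc}
$\displaystyle\sum_{m\ge0}2^{\gamma m}\sum_{Q\in\mathcal Q_m}|Q|\,\omega_Q^2\le C\vertiii f_\gamma^2$.
\end{lemma}
\begin{proof}
Let $a_Q^2=|Q|^{-2}\iint_{Q^*\times Q^*}\|f(\theta)-f(\theta')\|_2^2\,d\theta\,d\theta'$ and $\alpha_j^2=2^{(\gamma-d)j}\sum_{Q\in\mathcal Q_j}a_Q^2$. By Parseval's identity,
\[
\sum_j\alpha_j^2\le C\sum_h\|f_h\|_2^2\sum_{j\ge0}2^{\gamma j}\min(1,4^{-j}|h|^2)\le C\vertiii f_\gamma^2 .
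\]
The mean of $f$ on a neighbour or a child of $Q$ differs from $\langle f\rangle_Q$ by at most $Ca_Q$. Expand $f-\langle f\rangle_Q$ on $Q^*$ as a telescoping sum of means over smaller and smaller dyadic cubes. Since $\ell^2\subset\ell^q$, for $Q\in\mathcal Q_m$ this gives
\[
\omega_Q\le C\sum_{j\ge m}2^{-(j-m)d/q}\Big(\sum_{Q'\in\mathcal Q_j,\ Q'\subset Q^*}a_{Q'}^2\Big)^{1/2}.
\]
The sets $Q^*$ have bounded overlap, so Minkowski's inequality yields
\[
\Big(2^{(\gamma-d)m}\sum_{Q\in\mathcal Q_m}\omega_Q^2\Big)^{1/2}\le C\sum_{j\ge m}2^{-(j-m)\left(\frac dq-\frac{d-\gamma}2\right)}\alpha_j .
\]
We have $q(d-\gamma)=2d-\gamma-\gamma^2/d<2d$. Hence the right side is the convolution of $(\alpha_j)$ with a summable sequence, and Young's inequality finishes the proof.
\end{proof}

\subsection{Estimates for the commutator}

On $L^2(\T^d,\mathbb C^s)$ let $A$ be the multiplication by $f$, and let $P$ be the orthogonal projection onto the functions with frequencies in $\Lambda$. On the range of $P$, the operator $B=PAP$ has matrix $T_\Lambda(f)$. Let $z_1,\dots,z_N$ be its eigenvalues there, with orthonormal eigenvectors $v_1,\dots,v_N$. Put
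\[
W=AP-PA,\qquad Z=WP=(1-P)AP .
\]
Then
\begin{equation}\label{eq:Z}
Zv_j=(A-z_j)v_j,\qquad \|Z\|_2^2=\sum_h\#(\Lambda\setminus(\Lambda+h))\,\|f_h\|_2^2\le M .
\end{equation}
For $Q\in\mathcal Q_m$ let $\nu_Q=2^{\gamma m}|Q|\per_\gamma(\Lambda)$. Summing over the cubes of all generations, Lemma~\ref{lem:osc} reads
\begin{equation}\label{eq:budget}
\sum_Q\nu_Q\,\omega_Q^2\le CM .
\end{equation}

\begin{lemma}\label{lem:comm}
One can write $W=\sum_QW_Q$, where the $W_Q$ are integral operators, at most two of their kernels are nonzero at any point, and
\[
\|W_Q\|_1\le C\sqrt s\,\nu_Q\,\omega_Q,\qquad
\iint\|W_Q(\theta,\theta')\|_2^2\,\|f(\theta)-f(\theta')\|_2^\varepsilon\,d\theta\,d\theta'\le C\nu_Q\,\omega_Q^{2+\varepsilon}.
\]
\end{lemma}
\begin{proof}
The kernel of $W$ is $(f(\theta)-f(\theta'))K(\theta-\theta')$, where $K(\theta)=\sum_{h\in\Lambda}e^{\mathrm ih\cdot\theta}$. Fix $\varphi\in C_c^\infty((-\pi,\pi)^d)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-\pi/2,\pi/2]^d$. On $[-\pi,\pi)^d$ let $\varphi_0=1$ and $\varphi_m(\theta)=\varphi(2^m\theta)$ for $m\ge1$. The functions $K_m=(\varphi_m-\varphi_{m+1})K$, $m\ge0$, add up to $K$ away from the origin, and at most two of them are nonzero at any point.

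Denote Fourier coefficients by a hat. Since $\sum_h\hat\varphi_m(h)=1$ and $\varphi$ is smooth,
\[
\|\hat\varphi_m*1_\Lambda-1_\Lambda\|_{\ell^1}\le2\per_\gamma(\Lambda)\sum_h|h|^\gamma|\hat\varphi_m(h)|\le C2^{\gamma m}\per_\gamma(\Lambda).
\]
Also $\|\hat K_m\|_{\ell^\infty}\le C$. Therefore
\begin{equation}\label{eq:Km}
\|\hat K_m\|_{\ell^1}+\|K_m\|_{L^2}^2\le C2^{\gamma m}\per_\gamma(\Lambda).
\end{equation}

For $Q\in\mathcal Q_m$ put $g=f-\langle f\rangle_Q$ and
\[
W_Q(\theta,\theta')=1_Q(\theta)\,(g(\theta)-g(\theta'))\,K_m(\theta-\theta')\,1_{Q^*}(\theta').
\]
The last factor is redundant because of the support of $K_m$, so $\sum_QW_Q=W$ in Hilbert--Schmidt norm. Expand $K_m$ in its Fourier series. Each frequency gives two operators, each of which is a product of two Hilbert--Schmidt operators through $\mathbb C^s$. Their trace norms are at most $(s|Q^*|)^{1/2}(\int_{Q^*}\|g\|_2^2)^{1/2}\le C\sqrt s\,|Q|\omega_Q$. Together with \eqref{eq:Km}, this proves the first bound. For the second, use $\|g(\theta)-g(\theta')\|_2^q\le4\|g(\theta)\|_2^q+4\|g(\theta')\|_2^q$, which bounds the integral by $8\|K_m\|_{L^2}^2|Q|\omega_Q^q$.
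\end{proof}

\subsection{Toeplitz matrices and divided differences}

The error $\Delta(F)$ vanishes when $F$ is affine on an interval containing the spectrum of $A$. Hence Taylor's formula gives
\begin{equation}\label{eq:superposition}
\Delta(F)=\int_\R F''(\lambda)\,\Delta(R_\lambda)\,d\lambda,\qquad F\in C^{1,1}.
\end{equation}
We write $F[x,z]$ and $F[x,y,z]$ for the divided differences of $F$.

\begin{lemma}\label{lem:newton}
If $F$ is continuous, and of class $C^2$ near each $z_j$, then
\[
\langle\Delta(F)v_j,v_i\rangle=\langle F[z_i,A,z_j]\,Zv_j,Zv_i\rangle .
\]
\end{lemma}
\begin{proof}
The left side is $\langle(F(A)-F(z_j))v_j,v_i\rangle$. Substitute $A$ for $y$ in Newton's formula
\[
F(y)-F(z_j)=F[z_i,z_j](y-z_j)+F[z_i,y,z_j](y-z_i)(y-z_j),
\]
and use \eqref{eq:Z} together with $\langle Zv_j,v_i\rangle=0$.
\end{proof}

We shall use the Whitney decomposition of $\{(y,z)\in\R^2:y\ne z\}$. Call two half-open dyadic intervals of equal length neighbours if they coincide or share an endpoint. For $k\in\Z$, let $\mathcal W_k$ be the set of pairs $(I,J)$ of dyadic intervals of length $\rho=2^{-k}$ that are not neighbours, but whose parents are. The squares $I\times J$, over all $k$, partition $\{y\ne z\}$. Each interval occurs three times as first entry and three times as second entry. On $I\times J$ we have $\rho\le|y-z|\le4\rho$, and
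\begin{equation}\label{eq:laplace}
\frac1{|y-z|}=\int_0^\infty e^{-t|y-b|}\,e^{-t|z-b|}\,dt,\qquad e^{-t|y-b|}\le1,\qquad e^{-t|z-b|}\le e^{-t\rho},
\end{equation}
where $b$ is the endpoint of $I$ nearest to $J$.

For $\lambda\ne y$, the number $R_\lambda[y,y,z]$ equals $|z-\lambda|/(z-y)^2$ if $\lambda$ lies between $y$ and $z$, and it is zero otherwise. Its integral in $\lambda$ is at most $1/2$. Let
\[
D_\lambda(y)=\diag\big(R_\lambda[y,y,z_j]\big)_{j=1}^N .
\]

\begin{lemma}\label{lem:kernel}
Let $y\in\R$ and $0<\alpha\le\beta$. Let $u,v\in\mathbb C^N$ satisfy $u_i=0$ unless $\alpha\le|z_i-y|\le4\alpha$, and $v_j=0$ unless $\beta\le|z_j-y|\le4\beta$ (here subscripts denote coordinates). Then
\begin{gather}
\int_\R\|D_\lambda(y)v\|\,d\lambda\le C\|v\|,\label{eq:k1}\\
\int_\R\Big\|\big[R_\lambda[z_i,y,z_j]\,u_i\overline{v_j}\big]_{i,j}-u\,(D_\lambda(y)v)^H\Big\|_1d\lambda\le C\,\frac\alpha\beta\,\|u\|\|v\|.\label{eq:k2}
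\end{gather}
\end{lemma}
\begin{proof}
By translation and scaling, take $y=0$ and $\beta=1$. The functions $R_{-\lambda}(-x)$ and $R_\lambda(x)$ differ by an affine function, so by reflection it is enough to integrate over $\lambda>0$. All terms vanish for $\lambda>4$. We write $x$ for $z_i$ and $z$ for $z_j$. We use repeatedly that a kernel $g(x)\tilde g(z)$, multiplied entrywise by $uv^H$, gives a matrix of trace norm at most $\sup|g|\,\sup|\tilde g|\,\|u\|\|v\|$.

Since $R_\lambda[0,0,z]=(z-\lambda)_+/z^2\le1$ for $|z|\ge1$, we get \eqref{eq:k1}. For \eqref{eq:k2}, let $g_\lambda(x)=(x-\lambda)_+/x\in[0,1]$. For $\lambda\notin\{x,z\}$,
\begin{equation}\label{eq:spline}
R_\lambda[x,0,z]=g_\lambda[x,z]
=\frac{\lambda\,1_{x>\lambda}1_{z>\lambda}}{xz}+g_\lambda(z)\frac{1_{x<\lambda<z}}{z-x}+g_\lambda(x)\frac{1_{z<\lambda<x}}{x-z}.
\end{equation}

Suppose first that $\alpha\le1/8$, so that $|x|\le4\alpha\le1/2$. For $\lambda>4\alpha$ we have
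\[
R_\lambda[x,0,z]-R_\lambda[0,0,z]=R_\lambda[0,0,z]\sum_{n\ge1}(x/z)^n,
\]
and the integrand in \eqref{eq:k2} is at most $8\alpha\|u\|\|v\|$. For $\lambda\le4\alpha$, write $g_\lambda[x,z]=(g_\lambda(z)-g_\lambda(x))\sum_{n\ge0}x^nz^{-n-1}$. The integrand is then at most $5\|u\|\|v\|$, on an interval of length $4\alpha$. This proves \eqref{eq:k2} in this case.

Suppose now that $\alpha>1/8$. By \eqref{eq:k1}, it suffices to bound the contribution of each term of \eqref{eq:spline} by $C\|u\|\|v\|$. The first term is a product of bounded functions of $x$ and of $z$. Split the second term along the Whitney squares $I\times J$; only sides $\rho\le8$ occur. On one square the term vanishes unless $\lambda$ lies in the convex hull of $I\cup J$, which has length at most $4\rho$, and then $g_\lambda(z)\le C\rho$. By \eqref{eq:laplace}, this square contributes at most $C\rho\|u_I\|\|v_J\|$ to the integral, where $u_I$ and $v_J$ keep the coordinates with $z_i\in I$ and $z_j\in J$. Sum over the squares of side $\rho$ by Cauchy--Schwarz, and then over $\rho\le8$. The third term is treated in the same way.
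\end{proof}

\section{Localization Estimate}

For a dyadic interval $J$ of length $|J|$, put
\[
B_J=\sum_{z_j\in J}v_jv_j^H,\qquad \delta_J(\theta)=\dist(J,\spec f(\theta)),\qquad \Omega_J=\{\theta:\ |J|/2\le\delta_J(\theta)\le4|J|\}.
\]
The operator $S_J=1_{\Omega_J}B_J$ records the part of the eigenvectors with eigenvalue in $J$ that lies where the symbol misses $J$ by about $|J|$. Summing a geometric series over the intervals that contain $z_j$, we obtain from \eqref{eq:Z}
\begin{equation}\label{eq:HS}
\sum_J|J|^2\,\|1_{\{\delta_J\ge|J|/4\}}B_J\|_2^2\le C\sum_j\int\dist(z_j,\spec f(\theta))^2\|v_j(\theta)\|^2d\theta\le C\|Z\|_2^2\le CM .
\end{equation}
Here and below, $J$ runs over the dyadic intervals of all lengths. In particular $\sum_J|J|^2\|S_J\|_2^2\le CM$. We now show that all but a small part of this sum is controlled in trace norm.

\begin{lemma}\label{lem:loc}
For every $\tau\ge4s$ there are decompositions $S_J=X_J+Y_J$ such that
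\[
\sum_J|J|^2\|X_J\|_1\le Cs\,\tau^2M,\qquad \sum_J|J|^2\|Y_J\|_2^2\le Cs^4\tau^{-\varepsilon}M .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a Sylvester equation.} Let $c_J$ be the midpoint of $J$. The projection $1_{\Omega_J}$ commutes with $A$, and $|A-c_J|\ge|J|$ on its range. On the range of $B_J$ we have $|B-c_J|\le|J|/2$. As in \cite[Section VII.2]{Bhatia}, define
\[
\mathcal S_J(X)=\sum_{n\ge0}(A-c_J)^{-n-1}\,1_{\Omega_J}XB_J\,(B-c_J)^n .
\]
Since $1_{\Omega_J}WB_J=(A-c_J)S_J-S_J(B-c_J)$, the series telescopes when $X=W$. Thus
\begin{equation}\label{eq:syl}
S_J=\mathcal S_J(W),\qquad |J|\,\|\mathcal S_J(X)\|_p\le2\,\|1_{\Omega_J}XB_J\|_p\quad(p=1,2).
\end{equation}

\emph{Step 2: splitting the commutator.} Write $f=\sum_{b=1}^{s^2}f^{(b)}H_b$, where $(H_b)$ is an orthonormal basis of the real space of Hermitian matrices. For $t>0$ let
\[
\kappa_t(\theta,\theta')=\prod_{b=1}^{s^2}\Big(1-\frac{|f^{(b)}(\theta)-f^{(b)}(\theta')|}t\Big)_+ ,
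\]
and let $\kappa_t\circ X$ be the operator whose kernel is that of $X$ multiplied by $\kappa_t$.

The function $(1-|x|/t)_+$ is the Fourier transform of a probability measure. Hence multiplication by each factor of $\kappa_t$ is an average of the conjugations $X\mapsto e^{\mathrm i\eta f^{(b)}}Xe^{-\mathrm i\eta f^{(b)}}$, $\eta\in\R$, and it increases neither the trace norm nor the operator norm. The function $x(1-|x|/t)_+$ is Lipschitz with compact support, so by scaling it is the Fourier transform of a measure of total variation $Ct$. Apply these facts to $P$ in each term of $W=\sum_bH_b(f^{(b)}P-Pf^{(b)})$. We get
\begin{equation}\label{eq:tent1}
\|\kappa_t\circ W\|\le Cs^2t .
\end{equation}
Directly from the definition,
\begin{equation}\label{eq:tent2}
\kappa_t=0\ \text{ if }\ \|f(\theta)-f(\theta')\|_2>st,\qquad 0\le1-\kappa_t\le\min\Big(1,\frac st\|f(\theta)-f(\theta')\|_2\Big).
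\end{equation}
For each dyadic length $\rho$ take $t=\rho/\tau$, and split $W$ into the three parts
\[
W^1_\rho=\kappa_t\circ W,\qquad
W^2_\rho=\sum_{Q:\ \tau^2\omega_Q<\rho}(1-\kappa_t)\circ W_Q,\qquad
W^3_\rho=\sum_{Q:\ \tau^2\omega_Q\ge\rho}(1-\kappa_t)\circ W_Q .
\]
For $|J|=\rho$ set $X_J=\mathcal S_J(W^3_\rho)$ and $Y_J=\mathcal S_J(W^1_\rho)+\mathcal S_J(W^2_\rho)$.

\emph{Step 3: the trace class part.} A point $\theta$ belongs to at most $Cs$ of the sets $\Omega_J$ with $|J|=\rho$. Therefore
\[
\sum_{|J|=\rho}\|1_{\Omega_J}XB_J\|_1\le C\sqrt s\,\|X\|_1 .
\]
For $X$ of rank one this is the Cauchy--Schwarz inequality, and the general case follows from the singular value decomposition. By \eqref{eq:syl}, Lemma~\ref{lem:comm} and \eqref{eq:budget},
\[
\sum_J|J|^2\|X_J\|_1\le C\sqrt s\sum_\rho\rho\,\|W^3_\rho\|_1\le Cs\sum_Q\nu_Q\omega_Q\sum_{\rho\le\tau^2\omega_Q}\rho\le Cs\,\tau^2M .
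\]

\emph{Step 4: the Hilbert--Schmidt part.} Since $st\le\rho/4$, Weyl's inequality and \eqref{eq:tent2} give $|\delta_J(\theta)-\delta_J(\theta')|\le\rho/4$ wherever $\kappa_t\ne0$. Hence $1_{\Omega_J}W^1_\rho=1_{\Omega_J}W^1_\rho1_{\{\delta_J\ge\rho/4\}}$ for $|J|=\rho$. By \eqref{eq:syl}, \eqref{eq:tent1} and \eqref{eq:HS},
\[
\sum_J|J|^2\|\mathcal S_J(W^1_{|J|})\|_2^2\le Cs^4\tau^{-2}\sum_J|J|^2\|1_{\{\delta_J\ge|J|/4\}}B_J\|_2^2\le Cs^4\tau^{-2}M .
\]
Next, \eqref{eq:tent2} implies $(1-\kappa_t)^2\le(s\tau/\rho)^\varepsilon\|f(\theta)-f(\theta')\|_2^\varepsilon$. The projections $B_J$ with $|J|=\rho$ are mutually orthogonal, and $W_Q=0$ if $\omega_Q=0$. So Lemma~\ref{lem:comm} and \eqref{eq:budget} give
\[
\sum_J|J|^2\|\mathcal S_J(W^2_{|J|})\|_2^2\le4\sum_\rho\|W^2_\rho\|_2^2
\le C\sum_{Q:\ \omega_Q>0}\nu_Q\,\omega_Q^{2+\varepsilon}\sum_{\rho>\tau^2\omega_Q}\Big(\frac{s\tau}\rho\Big)^\varepsilon\le C\Big(\frac s\tau\Big)^\varepsilon M .
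\]
As $\varepsilon\le1$, both bounds are at most $Cs^4\tau^{-\varepsilon}M$.
\end{proof}

\section{Trace Norm Estimates}

In this section we prove Theorem~\ref{th:upper} and its two corollaries.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The symmetric partial sums of the Fourier series of $f$ are Hermitian, have no larger seminorm, and converge to $f$ in $L^2$. Their error matrices converge to $\Delta(F)$ for every continuous $F$ of at most quadratic growth. By Fatou's lemma, we may therefore assume that $f$ is a trigonometric polynomial.

\emph{Step 1: decomposition into scales.} Let $A_I$ be the spectral projection of $A$ for the interval $I$, and put
\[
Z_k=\sum_{(I,J)\in\mathcal W_k}A_IZB_J .
\]
The vector $Zv_j=(A-z_j)v_j$ is orthogonal to the kernel of $A-z_j$. Hence $Z=\sum_kZ_k$ and $\sum_k\|Z_k\|_2^2=\|Z\|_2^2$. The block $A_IZB_J=(A-c_J)A_IB_J-A_IB_J(B-c_J)$ has norm at most $5\cdot2^{-k}$, and $Z_k$ has three blocks in each block row and column. Thus
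\begin{equation}\label{eq:Zk}
\|Z_k\|\le C2^{-k}.
\end{equation}

Choose measurable eigenvalues $\mu_1(\theta),\dots,\mu_s(\theta)$ and orthonormal eigenvectors of $f(\theta)$. This identifies $L^2(\T^d,\mathbb C^s)$ with the space of square integrable scalar functions of $\xi=(\theta,a)\in\T^d\times\{1,\dots,s\}$, and $A$ with the multiplication by $y(\xi)=\mu_a(\theta)$. Let $u(\xi),u^k(\xi)\in\mathbb C^N$ have $j$-th coordinates $\overline{(Zv_j)(\xi)}$ and $\overline{(Z_kv_j)(\xi)}$. For each $\xi$, the vectors $u^k$ have disjoint supports and sum to $u$, and $u^k_j=0$ unless $2^{-k}\le|z_j-y|\le4\cdot2^{-k}$. Moreover $\int\|u\|^2d\xi=\|Z\|_2^2\le M$.

By Lemma~\ref{lem:newton}, for almost every $\lambda$ the matrix of $\Delta(R_\lambda)$ in the basis $(v_j)$ is
\[
\int\sum_{k,l}\Big[R_\lambda[z_i,y,z_j]\,u^l_i\,\overline{u^k_j}\Big]_{i,j}\,d\xi .
\]
At most $N$ of the vectors $u^k(\xi)$ are nonzero, so by Lemma~\ref{lem:kernel} all the sums and integrals below converge absolutely. The terms with $l<k$ are the adjoints of those with $l>k$. Apply \eqref{eq:k2} to the terms with $l>k$, and both \eqref{eq:k1} and \eqref{eq:k2} to those with $l=k$. We obtain
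\begin{equation}\label{eq:main}
\Delta(R_\lambda)=U_\lambda+U_\lambda^H+E_\lambda,\qquad U_\lambda=\int\sum_{l>k}u^l\,(D_\lambda(y)u^k)^H\,d\xi,
\end{equation}
where
\begin{equation}\label{eq:E}
\int\|E_\lambda\|_1d\lambda\le C\int\sum_{k,l}2^{-|k-l|}\|u^k\|\|u^l\|\,d\xi\le CM .
\end{equation}

For $\xi=(\theta,a)$ define the set of gap scales
\[
G(\xi)=\{k\in\Z:\ 2^{-k-1}\le|\mu_b(\theta)-\mu_a(\theta)|\le2^{-k+3}\text{ for some }b\},\qquad \#G(\xi)\le5s .
\]
Let $L=\lceil16\varepsilon^{-1}\log_2(2s)\rceil$. Split $U_\lambda=U^1_\lambda+U^2_\lambda+U^3_\lambda$ by restricting the sum over $l>k$ in \eqref{eq:main} to the three cases
\[
k\in G(\xi);\qquad\quad k\notin G(\xi),\ \ l\le k+L;\qquad\quad k\notin G(\xi),\ \ l>k+L .
\]

\emph{Step 2: the gap scales.} By \eqref{eq:k1} and Cauchy--Schwarz,
\begin{equation}\label{eq:U1a}
\int\|U^1_\lambda\|_1d\lambda\le C\int\|u\|\sum_{k\in G(\xi)}\|u^k\|\,d\xi\le C\sqrt s\,M .
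\end{equation}
For $F\in C^{1,1}$ we integrate in $\lambda$ first. The diagonal matrix $D(y)=\int F''(\lambda)D_\lambda(y)d\lambda$ has norm at most $\|F''\|_\infty/2$. Fix $\xi$, list $G(\xi)$ as $k_1<\dots<k_n$, and set $k_{n+1}=\infty$. Then
\[
\sum_{k\in G(\xi)}\sum_{l>k}u^l(D(y)u^k)^H=\sum_{i\ge j}\Big(\sum_{k_i<l\le k_{i+1}}u^l\Big)\big(D(y)u^{k_j}\big)^H .
\]
Within each of the two families on the right, the vectors have disjoint supports. Lemma~\ref{lem:tri} and integration in $\xi$ give
\begin{equation}\label{eq:U1b}
\Big\|\int F''(\lambda)U^1_\lambda\,d\lambda\Big\|_1\le C\log(2s)\|F''\|_\infty M .
\end{equation}

\emph{Step 3: nearby scales.} Again by \eqref{eq:k1} and Cauchy--Schwarz,
\begin{equation}\label{eq:U2}
\int\|U^2_\lambda\|_1d\lambda\le C\int\sum_k\|u^{k+1}+\dots+u^{k+L}\|\,\|u^k\|\,d\xi\le C\sqrt L\,M\le C\sqrt{\log(2s)}\,M .
\end{equation}

\emph{Step 4: distant scales.} Let $\Pi_k$ be the multiplication by the indicator of $\{\xi:k\notin G(\xi)\}$. Take $(I,J)\in\mathcal W_k$ and $\rho=2^{-k}$. We claim that
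\begin{equation}\label{eq:key}
\Pi_kA_IB_J=\Pi_kA_IS_J .
\end{equation}
Indeed, let $\mu_a(\theta)\in I$ and $k\notin G(\theta,a)$. Every point of $J$ is at distance between $\rho$ and $4\rho$ from $\mu_a(\theta)$. Every eigenvalue of $f(\theta)$ is at distance less than $\rho/2$ or more than $8\rho$ from $\mu_a(\theta)$. Hence $\theta\in\Omega_J$, which proves \eqref{eq:key}.

On $I\times J$, the function $(y-z)R_\lambda[y,y,z]$ equals $-1_{y<\lambda}(z-\lambda)_+/|y-z|$ if $I$ lies to the left of $J$, and $1_{y>\lambda}(\lambda-z)_+/|y-z|$ otherwise. It vanishes unless $\lambda$ lies in the convex hull of $I\cup J$. For such $\lambda$, formula \eqref{eq:laplace} writes it as
\[
\int_0^\infty g_t(y)\,\tilde g_t(z)\,dt,\qquad \int_0^\infty\sup|g_t|\,\sup|\tilde g_t|\,dt\le4,
\]
where $g_t$ and $\tilde g_t$ depend on $\lambda,I,J$ and are taken to be zero outside $I$ and $J$ respectively. By \eqref{eq:Z} and \eqref{eq:key}, the term of $U^3_\lambda$ with indices $(k,l)$ is the matrix of
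\[
\sum_{(I,J)\in\mathcal W_k}\int_0^\infty Z_l^HA_I\,\Pi_k\,g_t(A)\,S_J\,\tilde g_t(B)\,dt .
\]

Fix $r>L$ and let $l=k+r$. Insert $S_J=X_J+Y_J$ from Lemma~\ref{lem:loc} with $\tau=2^{r/4}$, which is at least $4s$. The trace norm of the $(I,J)$ term, integrated in $\lambda$, is at most
\[
16\,|J|\,\big(\|Z_{k+r}\|\,\|X_J\|_1+\|A_IZ_{k+r}\|_2\,\|Y_J\|_2\big).
\]
Sum over $k$ and $(I,J)\in\mathcal W_k$. By \eqref{eq:Zk} and Cauchy--Schwarz, the sum is at most
\[
C2^{-r}\sum_J|J|^2\|X_J\|_1+C\|Z\|_2\Big(\sum_J|J|^2\|Y_J\|_2^2\Big)^{1/2}
\le C\big(s\,2^{-r/2}+s^22^{-\varepsilon r/8}\big)M .
\]
Since $2^{-\varepsilon L/8}\le(2s)^{-2}$, summing over $r>L$ gives
\begin{equation}\label{eq:U3}
\int\|U^3_\lambda\|_1d\lambda\le CM .
\end{equation}

\emph{Step 5: conclusion.} Substituting \eqref{eq:E}, \eqref{eq:U1a}, \eqref{eq:U2} and \eqref{eq:U3} in \eqref{eq:main} proves \eqref{eq:relu}. To prove \eqref{eq:smooth}, insert \eqref{eq:main} in \eqref{eq:superposition} and use \eqref{eq:U1b} in place of \eqref{eq:U1a}.
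\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sv}]
Let $\tilde f=\left[\begin{smallmatrix}0&f^H\\ f&0\end{smallmatrix}\right]$ and $\tilde F(x)=F(|x|)$. The symbol $\tilde f$ is Hermitian, and its squared seminorm is $2\vertiii f_\gamma^2$. After a permutation of the basis, $\Delta^\sigma_\Lambda(F,f)$ is a diagonal block of $\Delta_\Lambda(\tilde F,\tilde f)$. If $F\in C^{1,1}$ and $F'(0)=0$, then $\tilde F\in C^{1,1}$ and $\|\tilde F''\|_\infty\le\|F''\|_\infty$. For $\lambda>0$ we have $R_\lambda(|x|)=R_\lambda(x)+R_{-\lambda}(x)-x-\lambda$. The first two claims now follow from Theorem~\ref{th:upper}.

For $\eta>0$ write $1_{(\lambda,\infty)}=(R_\lambda-R_{\lambda+\eta})/\eta+e_\lambda$. Then $e_\lambda\ge0$ and $\int e_\lambda(x)d\lambda=\eta/2$ for every $x$. The matrices $T_n(e_\lambda(|f|))$ and $e_\lambda(|T_n(f)|)$ are positive semidefinite, so their trace norms equal their traces. The left side of \eqref{eq:indicator} is therefore at most $C\vertiii f_1^2/\eta+n\eta$, and we optimize in $\eta$. Finally, for $f(\theta)=e^{\mathrm in\theta}$ we have $T_n(f)=0$ and $|f|=1$, so the left side equals $n=\sqrt n\,\vertiii f_1$.
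\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infinite}]
Take $\Lambda=\{1,\dots,n\}$, for which $\per_1(\Lambda)=1$, and extend all matrices by zero. The matrices $T_n(f)$ are uniformly bounded and converge strongly to $T(f)$. Hence $\Delta_\Lambda(R_\lambda,f)\to\Xi(\lambda)$ strongly. The trace norm is lower semicontinuous under strong convergence, so Fatou's lemma and \eqref{eq:relu} give the bound on $\int\|\Xi(\lambda)\|_1d\lambda$. The integral formula holds in operator norm by Taylor's formula, as in \eqref{eq:superposition}. The entries of $\Xi(\lambda)$ are continuous in $\lambda$, and its finite sections converge to it in trace norm almost everywhere. Thus $\Xi$ is measurable as a function with values in the trace class, and the integral converges there as well.
\end{proof}

\section{Lower Estimates}

The logarithmic example below comes from the absolute value function, as in the work of Davies \cite{Davies} and in \cite{CLPST}.

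\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $h$ attain the maximum in the definition of $\per_\gamma(\Lambda)$. Consider
\[
f(\theta)=A_0+2t\cos(h\cdot\theta)\,V,\qquad A_0=\diag(a_0,\dots,a_{s-1}),\qquad V=V^H\ne0,\qquad t>0,
\]
with real $a_j$. Then $Z=t\,Z'\otimes V$, where $Z'$ is the operator $Z$ of the scalar symbol $2\cos(h\cdot\theta)$. By the choice of $h$, equality holds in \eqref{eq:Z}, so $M=t^2\|Z'\|_2^2\|V\|_2^2$.

For $F(x)=x^2/2$ we have $\Delta(F)=Z^HZ/2$, which has trace norm $M/2$. By \eqref{eq:superposition}, also $\int\|\Delta(R_\lambda)\|_1d\lambda\ge M/2$. This settles $s\le2$, so let $s\ge3$.

Suppose that $F$ is continuous, and of class $C^2$ near each $a_j$. As $t\to0$, the operators $A$ and $T_\Lambda(f)$ converge in norm to $1\otimes A_0$ on their respective spaces. The spectral projections of $T_\Lambda(f)$ for its clusters of eigenvalues converge to those of $1\otimes A_0$. Since $F[x,y,z]$ is continuous near the triples $(a_i,a_b,a_j)$, Lemma~\ref{lem:newton} gives
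\[
t^{-2}\Delta(F)\longrightarrow (Z')^HZ'\otimes\Big[\sum_bF[a_i,a_b,a_j]V_{ib}V_{bj}\Big]_{i,j}.
\]
Choose $a_0=0$ and $V_{0j}=V_{j0}=1$ for $1\le j\le s-1$, with all other entries of $V$ equal to zero. Passing to a submatrix does not increase the trace norm, so
\begin{equation}\label{eq:limit}
\lim_{t\to0}\frac{\|\Delta(F)\|_1}{M}\ge\frac1{2(s-1)}\Big\|\big[F[a_i,0,a_j]\big]_{i,j=1}^{s-1}\Big\|_1 .
\end{equation}

For the first bound take $a_j=4^j$ for $j\ge1$. Let $j\ge2$ and $a_j/4<\lambda<a_j/2$. By \eqref{eq:spline}, for $1\le i<j$,
\[
R_\lambda[a_i,0,a_j]=\frac{a_j-\lambda}{a_j(a_j-a_i)}\ge\frac1{2a_j}.
\]
The trace norm of a matrix is at least the norm of its $j$-th column, which here is at least $\sqrt{j-1}/(2a_j)$. The intervals $(a_j/4,a_j/2)$ are disjoint, so Fatou's lemma and \eqref{eq:limit} give
\[
\liminf_{t\to0}\frac1M\int\|\Delta(R_\lambda)\|_1d\lambda\ge\frac1{16(s-1)}\sum_{j=2}^{s-1}\sqrt{j-1}\ge c\sqrt s .
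\]

For the second bound take $a_j=(-\varrho)^j$ for $j\ge1$, and $F_0(x)=x|x|/2$. Then $\|F_0''\|_\infty=1$ and
\[
F_0[x,0,z]=\frac{|x|-|z|}{2(x-z)} .
\]
Let $n=\lfloor(s-1)/2\rfloor$. As $\varrho\to\infty$, the submatrix $[F_0[a_{2i},0,a_{2j-1}]]_{i,j=1}^n$ tends to the matrix with entries $1/2$ for $i\ge j$ and $-1/2$ for $i<j$. This matrix is $(1-\Sigma)^{-1}$, where $\Sigma$ is the unitary skew-circulant shift, with eigenvalues $e^{\mathrm i\pi(2k-1)/n}$, $k=1,\dots,n$. Its trace norm is at least
\[
\sum_{k=1}^n\frac n{\pi(2k-1)}\ge\frac n{2\pi}\log(2n+1).
\]
Fix a large $\varrho$, and replace $F_0$ by a mollification $F$ that is close enough to it. Then $\|F''\|_\infty\le1$, and the right side of \eqref{eq:limit} is at least $c\log(2s)$. In both cases it remains to take $t$ small and to decrease $c$.
\end{proof}

\section{Conclusions and Future Works}

We have determined the worst trace norm error in the ergodic formula over symbols in $H^{\gamma/2}$, $0<\gamma\le1$, for every finite index set and every block size, up to constants depending on $d$ and $\gamma$. The index set enters only through its perimeter. The block size costs nothing for the trace, by \eqref{eq:LS}. In trace norm it costs $\log(2s)$ for test functions in $C^{1,1}$, and $\sqrt s$ for ReLU functions integrated over the threshold.

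The integration over the threshold cannot be removed. If $d=s=1$, $\Lambda$ is a single point and $f(\theta)=\lambda+t\cos\theta$ with $t>0$, then $\Delta_\Lambda(R_\lambda,f)=t/\pi$, while $\vertiii f_\gamma^2=t^2/2$.

Several questions remain. We have not computed $C(d,\gamma)$, and we do not know how the best constant depends on $d$. For a fixed symbol, we do not know whether the ratio $\|\Delta_\Lambda(R_\lambda,f)\|_1/\per_\gamma(\Lambda)$ stays bounded along all cubes for almost every $\lambda$. It is also natural to ask for the corresponding estimates for Wiener--Hopf operators on sets of finite perimeter in $\R^d$.

\end{document}
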